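\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{amsthm,thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sens}{\mathrm{sens}_{n,1}}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\Cd}{C_{\mathrm{diag}}}
\newcommand{\Bd}{B_{\mathrm{diag}}}

\title{Greedy Signs: A Short Proof of Optimal Noise Factorization\\
for Full-Batch Private Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Matrix factorization mechanisms reduce the error of differentially private
training by letting the noise of different iterations cancel. Kalinin, McKenna,
Pagh and Lampert showed that this advantage disappears with full batches: a
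diagonal strategy with fourth-root weights minimizes the root mean squared error
over all factorizations, and up to scale it is the only lower triangular
minimizer with positive diagonal. Their proof constructs a random sign vector
with a prescribed covariance. We give a shorter, deterministic proof of the
whole theorem. It expands one square and then chooses signs one at a time so
that no term is negative. The same identity yields uniqueness.
\end{abstract}

\section{Introduction}

A model trained on personal data can reveal that data. \emph{Differential
privacy} \citep{dwork2006} limits such leakage, and in training it is usually
enforced by clipping gradients and perturbing them with Gaussian noise, as in
DP-SGD \citep{abadi2016}. Matrix factorization mechanisms
\citep{li2015,denisov2022,choquette2023} allow the noise to be dependent across
iterations. Each such mechanism is described by a factorization of the
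prefix-sum matrix, and a standard measure of its quality is the root mean
squared error (RMSE).

One setting in which the best factorization is known exactly is the full-batch
regime, where a data point takes part in all $n$ iterations. The results of
\citet{kalinin2025} determine the order $\Theta(n)$ of the optimal RMSE in this
regime. For the maximum error, \citet[Proposition~3.11]{pillutla2025} proved
that DP-SGD cannot be improved. More recently, in their work on
DP-$\lambda$CGD, \citet[Section~5]{kalinin2026} found the exact optimal RMSE and
the strategy that attains it. This is the main theorem of their paper, and their
proof is the only one we are aware of.

The hard part of the theorem is the lower bound when gradients are
one-dimensional. For an arbitrary factorization, one has to find a sequence of
gradients $\pm1$ to which the strategy is sufficiently sensitive.
\citet{kalinin2026} obtain it by averaging over a carefully tuned Markov chain.
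We instead write down an identity from which the signs can be read off.

\paragraph{Contribution}
We prove the full-batch theorem at full strength: for every $n$, every gradient
dimension and every real factorization, together with the equality case. The
proof uses only elementary algebra and relies on no result from the literature.
As a by-product, it describes all optimal factorizations, including rectangular
ones.

\section{Background}

Let $G\in\R^{n\times d}$ hold the gradients of $n$ iterations as its rows, where
$d\ge1$ is arbitrary. The \emph{prefix-sum} matrix $A\in\R^{n\times n}$ has
entries $A_{ij}=\mathbf{1}\{i\ge j\}$. A \emph{factorization} is a pair
$B\in\R^{n\times r}$, $C\in\R^{r\times n}$, for any $r$, such that $A=BC$. The
associated mechanism releases $B(CG+Z)$, where $Z$ is Gaussian noise scaled to
the sensitivity of the \emph{strategy} matrix $C$.

In the participation model of \citet{choquette2023}, a data point is used at
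most $k$ times, at least $b$ iterations apart. Full-batch training is the case
$b=1$, $k=n$. With unit clipping norm, zeroing out one data point can change
each row of $G$ by any vector of norm at most one. The sensitivity and the error
are therefore
\begin{equation}
\label{eq:definitions}
\sens(C)=\sup_{\substack{X\in\R^{n\times d}\\ \max_j\|X_{j,:}\|_2\le1}}\|CX\|_F,
\qquad
\RMSE(B,C)=\frac{1}{\sqrt n}\,\|B\|_F\cdot\sens(C).
\end{equation}
We use two immediate consequences of these definitions. The RMSE does not change
under the rescaling $(B,C)\mapsto(B/\alpha,\alpha C)$ with $\alpha>0$. Also,
taking $X$ with a single nonzero column gives
\begin{equation}
\label{eq:signs}
\sens(C)\ge\|Cz\|_2\qquad\text{for all }z\in\{-1,1\}^n.
\end{equation}

\section{Full-Batch Optimality via Greedy Signs}

Throughout, we write
\begin{equation}
w_j=\sqrt{n-j+1},\qquad
W=\operatorname{diag}(w_1,\dots,w_n),\qquad
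T=\sum_{j=1}^n w_j=\sum_{j=1}^n\sqrt j .
\end{equation}
Our goal is the following result. All proofs are given in
Appendix~\ref{app:proofs}.

\begin{restatable}[Kalinin, McKenna, Pagh and Lampert]{theorem}{FullBatch}
\label{thm:full_batch}
Put $\Cd=W^{1/2}=\operatorname{diag}\big((n-j+1)^{1/4}\big)_{j=1}^n$ and
$\Bd=A\Cd^{-1}$. For $b=1$ and $k=n$, every factorization $A=BC$ satisfies
\begin{equation*}
\RMSE(B,C)\;\ge\;\RMSE(\Bd,\Cd)\;=\;\frac{1}{\sqrt n}\sum_{j=1}^n\sqrt j
\;\sim\;\frac{2n}{3}.
\end{equation*}
A lower triangular $C$ with positive diagonal attains the bound exactly when it
is a positive multiple of $\Cd$.
\end{restatable}

After rescaling to $\|B\|_F^2=T$, it is enough for the lower bound to find signs
$z$ with $\|Cz\|_2^2\ge T$. The next lemma computes the difference between the
two sides.

\begin{restatable}{lemma}{Identity}
\label{lem:identity}
Let $A=BC$ with $\|B\|_F^2=T$, and let $v_1,\dots,v_n$ be the rows of $B$. For
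$z\in\{-1,1\}^n$, define $y\in\R^n$ by $A^\top y=Wz$, and put
$h_j=\sum_{i>j}y_i\langle v_j,v_j-v_i\rangle$. Then
\begin{equation*}
\|Cz\|_2^2\;=\;T+\|Cz-B^\top y\|_2^2+2\sum_{j=1}^n y_jh_j .
\tag{$\ast$}
\end{equation*}
Furthermore, $y_j$ is nonzero with sign $z_j$, and $h_j$ does not depend on
$z_1,\dots,z_j$.
\end{restatable}

The lemma tells us how to pick the signs. Going from $j=n$ down to $j=1$, we
know $h_j$ by the time we have to choose $z_j$, so we can apply the
\emph{greedy rule}
\begin{equation}
\label{eq:greedy}
z_j=\begin{cases}+1,&h_j\ge0,\\-1,&h_j<0.\end{cases}
\end{equation}
No term of $(\ast)$ is then negative, which gives the lower bound. For an
optimal factorization, all terms other than $T$ are forced to vanish, and this
determines the factors. Triangularity enters only at the very end of the
argument, so we also obtain the following.

\begin{restatable}{corollary}{AllMinimizers}
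\label{cor:minimizers}
The factorizations attaining the bound of Theorem~\ref{thm:full_batch} are
exactly the pairs $B=\alpha^{-1}\Bd Q^\top$, $C=\alpha Q\Cd$, where $\alpha>0$
and $Q\in\R^{r\times n}$ satisfies $Q^\top Q=I$.
\end{restatable}

\paragraph{Relation of the greedy rule to prior works.}
The theorem and the matrix $\Cd$ are due to \citet{kalinin2026}, as is the idea
of testing $C$ on sign vectors and of using all of them in the equality case.
Choosing signs in turn to control the cross terms of a square is classical in
vector balancing \citep[Chapter~2]{alon2016}. The relation that drives
Lemma~\ref{lem:identity}, equation~\eqref{eq:quadratic} below, is a discrete form
of the structure equation $d[X,X]_t=dt-2X_{t-}\,dX_t$ of the parabolic
martingale, for which $|X_t|=\sqrt t$ \citep{emery1989}. The two proofs of the
theorem are related. Under the distribution of \citet{kalinin2026}, our $y_j$ has
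mean zero given $z_{j+1},\dots,z_n$, so rule~\eqref{eq:greedy} can be read as
the method of conditional expectations applied to the last sum in $(\ast)$. What
we add is the identity $(\ast)$, which removes the need to construct or analyze
that distribution.

\section{What makes the proof simpler?}

The proof of \citet{kalinin2026} normalizes the columns of $A$ to form a matrix
$U$ and shows $T\le\|B\|_F\|CU^\top\|_F$ by a trace inequality. When $d\ge n$
this already gives the lower bound, because $U^\top$, padded with zero columns,
is admissible in \eqref{eq:definitions}. To cover every $d$, they compute
$U^\top U$ and realize it as the covariance of a random sign vector. The equality
case then takes two stages: first $C$ is shown to be diagonal, and then the best
diagonal is identified.

We expand $\|B^\top y\|_2^2$ instead. The quantity $\|B\|_F^2$ appears in this
expansion directly, so there is no intermediate norm to compare with the
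sensitivity. In the equality case, the square in $(\ast)$ gives all entries of
$C^\top C$ at once. Table~\ref{tab:comparison} lists the steps of both
arguments.

\begin{table}[ht]
\centering
\small
\caption{Steps in the two proofs of Theorem~\ref{thm:full_batch}. In addition,
both evaluate the diagonal factorization, and both use that an invertible
triangular matrix with orthogonal columns is diagonal.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lp{0.45\linewidth}p{0.30\linewidth}}
\toprule
& \citet{kalinin2026} & This work\\
\midrule
Lower bound
& Trace Cauchy--Schwarz inequality with $U$\newline
  Reduction to a covariance problem\newline
  Computation of $U^\top U$\newline
  Construction of a Markov chain of signs\newline
  Computation of its covariance
& Identity $(\ast)$\newline
  Greedy rule \eqref{eq:greedy}\\
\addlinespace
Equality
& The chain has full support\newline
  A form constant on $\{-1,1\}^n$ is diagonal\newline
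  Cauchy--Schwarz over diagonal strategies
& The extra terms of $(\ast)$ vanish\newline
  Multiplication by $C^\top$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Discussion}

We derived the optimal full-batch RMSE, and all factorizations that attain it,
from a single identity. The argument is constructive: rule~\eqref{eq:greedy}
looks only at the inner products of the rows of $B$ and returns a sequence of
scalar gradients that certifies the lower bound. It uses in an essential way
that every sign vector is an admissible change of the gradients. This fails for
$b>1$, and we make no claim about exact constants in that regime.

\appendix

\section{Proofs}
\label{app:proofs}

\Identity*
\begin{proof}
The equation $A^\top y=Wz$ says that $y_j+\dots+y_n=z_jw_j$ for all $j$. Thus
$y_n=z_n$ and $y_j=z_jw_j-z_{j+1}w_{j+1}$ for $j<n$. Since $w_j>w_{j+1}>0$, the
number $y_j$ is nonzero with sign $z_j$. Since $y_i$ involves only $z_i$ and
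$z_{i+1}$, the number $h_j$ does not depend on $z_1,\dots,z_j$.

Subtracting $(\sum_{i>j}y_i)^2=n-j$ from $(y_j+\sum_{i>j}y_i)^2=n-j+1$ gives
\begin{equation}
\label{eq:quadratic}
y_j^2=1-2y_j\sum_{i>j}y_i .
\end{equation}
Substituting this for $y_j^2$, we get
\begin{equation}
\|B^\top y\|_2^2
=\sum_{j=1}^n\Big(y_j^2\|v_j\|_2^2+2y_j\sum_{i>j}y_i\langle v_j,v_i\rangle\Big)
=T-2\sum_{j=1}^n y_jh_j .
\end{equation}
Also $\langle B^\top y,Cz\rangle=y^\top Az=z^\top Wz=T$. Expanding
$\|Cz-B^\top y\|_2^2$ now yields $(\ast)$.
\end{proof}

\FullBatch*
\begin{proof}
Column $j$ of $A$ has squared norm $w_j^2$, so
$\|\Bd\|_F^2=\sum_j w_j^2/w_j=T$. From
$\|\Cd X\|_F^2=\sum_j w_j\|X_{j,:}\|_2^2$ we get $\sens(\Cd)^2=T$. Hence $\Cd$
and its positive multiples have RMSE equal to $T/\sqrt n$, and
$T\sim\int_0^n\sqrt x\,dx=\frac23n^{3/2}$.

\paragraph{The lower bound.}
Given $A=BC$, we have $B\ne0$, so we may rescale to $\|B\|_F^2=T$. Choose
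$z_n,\dots,z_1$ in this order by rule~\eqref{eq:greedy}. By
Lemma~\ref{lem:identity}, this is well defined and makes every $y_jh_j\ge0$.
Then \eqref{eq:signs} and $(\ast)$ give $\sens(C)^2\ge\|Cz\|_2^2\ge T$, that is,
$\RMSE(B,C)\ge T/\sqrt n$.

\paragraph{The equality case.}
Keep this scaling and suppose that equality holds, so that $\|Cz\|_2^2\le T$ for
every sign vector $z$. Then all $h_j$ vanish for every $z$. Indeed, otherwise
take such a $z$ and the largest $j$ with $h_j\ne0$, and choose $z_j,\dots,z_1$
anew by rule~\eqref{eq:greedy}. This leaves $h_j,\dots,h_n$ unchanged and makes
$\sum_i y_ih_i\ge y_jh_j>0$, so $(\ast)$ would give $\|Cz\|_2^2>T$.

Identity $(\ast)$ therefore forces $Cz=B^\top y$ for every $z$. Multiplying by
$C^\top$ gives
\begin{equation}
C^\top Cz=A^\top y=Wz .
\end{equation}
Sign vectors span $\R^n$, so $C^\top C=W$. Equivalently, $Q=C\Cd^{-1}$ satisfies
$Q^\top Q=I$. If $C$ is lower triangular with positive diagonal, then so is $Q$.
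In that case $Q^\top=Q^{-1}$ is both upper and lower triangular, so $Q$ is a
positive diagonal matrix with $Q^2=I$, which means $Q=I$. Undoing the rescaling
gives $C=\alpha\Cd$ with $\alpha>0$.
\end{proof}

\AllMinimizers*
\begin{proof}
Each such pair multiplies to $A$, and it is optimal because multiplication by
$Q$ on the left, or by $Q^\top$ on the right, preserves the Frobenius norm.
Conversely, rescale an optimal pair to $\|B\|_F^2=T$. The preceding proof shows
that $C=Q\Cd$ with $Q^\top Q=I$, and that $Cz=B^\top(A^\top)^{-1}Wz$ for every
sign vector $z$. Hence $C=B^\top(A^\top)^{-1}W$, which rearranges to
$B=AW^{-1}C^\top=\Bd Q^\top$.
\end{proof}

\end{document}
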